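# Boosting Past the Minimum of the Loss: Minimax Classification with Stumps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether it matters which loss is used on the test bed that stops a boosting algorithm. For AdaBoost, logistic boosting and $L_2$ boosting with stumps on the line, it changes the exponent of the rate. Stopped by misclassification, these algorithms attain the minimax classification rate under Tsybakov's margin condition, adaptively and up to logarithmic factors. They need no sieve, penalty or small steps. Stopped by squared error, they are slower by a power of the sample size. The optimal rate is reached long after the probability estimates have begun to overfit. The proofs rest on a maximum principle for the boosting step, from which we deduce that this overfitting is spread evenly over the sample.

**Keywords:** classification, AdaBoost, early stopping, margin condition, minimax rate

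## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. from $P$, with $X\in\mathbb R$ and $Y\in\{-1,1\}$. Put $f(x)=E(Y|X=x)$. Let $\mathcal H$ consist of the constants $\pm1$ and the stumps $\pm\operatorname{sgn}(x-y)$, with $y$ midway between consecutive observations. Let $W(x)$ be one of
$$e^{-x},\qquad \log(1+e^{-2x}),\qquad (1-x)^2/2,$$
and write $w(F)=n^{-1}\sum_i W(Y_iF(X_i))$. Fix $\nu\in(0,1]$. The algorithm is:

0. Set $F_0=0$ and $k=0$.
1. Choose any $h_k\in\mathcal H$ maximizing $-\partial w(F_k+\lambda h)/\partial\lambda|_{\lambda=0}$. Call the maximum $a_k$.
2. Set $\lambda_k=\nu\arg\min_\lambda w(F_k+\lambda h_k)$ and $F_{k+1}=F_k+\lambda_kh_k$. Increase $k$ and return to step 1.

If the minimum in step 2 does not exist, take $\lambda_k=0$. For $\nu=1$ the three losses give AdaBoost, the gradient form of logistic boosting, and $L_2$ boosting.

The population minimizer of the loss is $F^*=\psi^{-1}(f)$. Here $\psi=\tanh$ for the first two losses, and $\psi$ is truncation at $\pm1$ for the third. An iterate can be judged by its regression error or by its classification regret,
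$$R(F)=E\big(\psi(F(X))-f(X)\big)^2,\qquad \Delta(F)=P\big(Y\ne\operatorname{sgn}F(X)\big)-P\big(Y\ne\operatorname{sgn}f(X)\big).$$

Bickel, Ritov and Zakai (2006), henceforth BRZ, select an iterate by its squared error on a test bed, and note that misclassification can be used in the same way. To obtain rates they confine the algorithm to a sieve, under a condition that stumps fail. They then convert a regression rate $r_n$ into the classification rate $r_n^{(1+\alpha)/(2+\alpha)}$, where $\alpha$ is the margin exponent of Tsybakov (2004). They also show that the unmodified algorithm separates the sample within $O(n^2)$ steps. This suggests a question. Do the two test beds lead to equally good classifiers, or do better ones lie between the minimum of $R$ and step $n^2$?

Converting a bound for a convex loss is the standard way to get classification rates for boosting; see Zhang (2004) and Bartlett, Jordan and McAuliffe (2006). The result closest to ours is that of Blanchard, Lugosi and Vayatis (2003). For a penalized minimizer over combinations of stumps, and $f$ of bounded variation, they obtain the exponent $\frac23\cdot\frac{1+\alpha}{2+\alpha}$. For AdaBoost itself, Bartlett and Traskin (2007) prove consistency after $n^{1-\varepsilon}$ steps.

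Buja, Mease and Wyner (2007) and Mease and Wyner (2008) report experiments in which misclassification keeps falling while the probability estimates deteriorate. They argue that classification should not be analyzed through probability estimation. Berta et al. (2025) analyze a related mismatch for high dimensional logistic regression. Buna, Liu and Rebeschini (2026) prove minimax classification rates for gradient descent in Gaussian mixtures, with an oracle stopping time.

We study functions $f$ that can be approximated uniformly within $s$ by $O(s^{-p})$ constant pieces, where $p>1$. We prove the following.

1. With the misclassification test bed, the regret is $n^{-(1+\alpha)/(2+p+\alpha)}$ up to logarithms, and this rate is minimax. The conversion above, applied to the regression rate $n^{-2/(2+p)}$, gives the larger denominator $2+p+\alpha+p\alpha/2$.
2. With the squared error test bed, the denominator is at least $2+p+3\alpha/2$ in the worst case.
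3. The rate in item 1 is reached after about $n^{2-4/(2+p+\alpha)}$ steps. When $\alpha>0$, $R$ by then exceeds its minimum by a power of $n$.

Section 2 gives a deterministic inequality for one boosting step. Section 3 uses it to describe the path of the algorithm. Section 4 defines the two stopping rules, and Section 5 compares them. The longer proofs are in the appendices.

## 2. A Maximum Principle for Stumps

Throughout, $n$ is large and $L=\log n$. The positive constants $c,C$ may change between occurrences. They depend only on $\nu$ and on the constants in the conditions in force. We write $Pg$ and $P_ng$ for population and sample means, and $\|g\|_P$ and $\|g\|_n$ for the corresponding $L_2$ norms.

Label the observations so that $X_1<\dots<X_n$. A function determines the vector of its sample values. Conversely, we identify a vector with its nearest neighbor extension, which lies in the span of $\mathcal H$.

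To avoid boundary cases, extend every vector, including the labels, to the cycle $\mathbb Z_{2n}$ by $v_{i+n}=-v_i$. The *cut* $j$ lies between the points $j$ and $j+1$. Then $\mathcal H=\{h^j:j\in\mathbb Z_{2n}\}$, where $h^j$ equals $1$ at $j+1,\dots,j+n$ and $-1$ elsewhere.

An *arc* is a proper subset $I=\{j+1,\dots,j'\}$ of the cycle. Put $|I|=\#I/n$ and $v(I)=n^{-1}\sum_{i\in I}v_i$. With $\langle u,v\rangle=P_nuv$ and $Dv(j)=\langle v,h^j\rangle$,
$$Dv(j-1)-Dv(j)=2v_j/n,\qquad v(I)=\tfrac12\{Dv(j)-Dv(j')\}.\tag{1}$$

Every vector has the expansion $v=\sum_{j=0}^{n-1}\frac12(v_{j+1}-v_j)h^j$. Let $\|v\|_*$ be the sum of the absolute values of these coefficients. Let $\mathcal C(v,z)$ be the set of maximal arcs on which $v>z$. Integrating over levels gives
$$\|v\|_*=\int_0^\infty\#\mathcal C(v,z)\,dz,\qquad \langle\rho,v\rangle=\int_0^\infty\!\sum_{I\in\mathcal C(v,z)}\!\rho(I)\,dz,\qquad P_n|v|=\int_0^\infty\!\sum_{I\in\mathcal C(v,z)}\!|I|\,dz.\tag{2}$$

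Let $r_i(z)=-Y_iW'(Y_iz)$, a strictly decreasing function of $z$. Let $r(F)$ be the vector with entries $r_i(F(X_i))$. Then $a_k=\max_jDr(F_k)(j)$. By (1) and convexity, for all arcs $I$ and all $G$,
$$|r(F_k)(I)|\le a_k,\qquad w(F_k)-w(G)\le a_k\|F_k-G\|_*.\tag{3}$$

Fix $\omega>0$ and weights $\omega_j=\omega_{j+n}\in\{0,\omega\}$. Call a cut *free* if its weight is zero, and let $\underline\omega=\min_j\omega_j$. Define
$$\Phi(F)=\min_u\{w(F+u)+\pi(u)\},\qquad \pi(u)=\tfrac12\sum_{j=0}^{n-1}\omega_j|u_{j+1}-u_j|.\tag{4}$$
We assume that the minimum is attained, as it always is when no cut is free. Denote the minimizer by $u(F)$, and put $\rho(F)=r(F+u(F))$. The optimality conditions are
$$|D\rho(j)|\le\omega_j,\qquad D\rho(j)=\omega_j\operatorname{sgn}(u_{j+1}-u_j)\ \text{ if }u_{j+1}\ne u_j.\tag{5}$$

**Theorem 1** *Suppose that $a_k\ge\underline\omega$ and $\sum_{l\le k}\lambda_l^2\le C$. Then there is a possibly empty arc $J$ such that $u(F_k)$ is nondecreasing on $J$, no cut interior to $J$ is free, and*
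$$\Phi(F_{k+1})\le\Phi(F_k)-\underline\omega\lambda_k+C\lambda_k^2(|J|+\omega).$$

Appendix A contains the proof.

**Remarks:**

1. With no free cuts, $\Phi$ is $\omega$-Lipschitz for $\|\cdot\|_*$, so $\omega\lambda_k$ is the largest decrease possible. A boosting step nearly achieves it for every $\omega\le a_k$ at once. The factor $|J|+\omega$, which a Taylor expansion would not give, lets us treat full steps.
2. Problem (4) is total variation penalization, and (5) is its taut string description (Mammen and van de Geer, 1997; Dümbgen and Kovac, 2009). Treating such problems level by level, as in (2), is standard (Chan and Esedoḡlu, 2005). Hastie et al. (2007) showed that for a basis of step functions, least squares boosting with infinitesimal steps follows the lasso path. Theorem 1 is a substitute for that identity when the steps are not small.

## 3. The Path of the Sample Algorithm

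### 3.1 Conditions

Fix $p>1$, $\alpha\ge0$ and $V\ge3\cdot2^{p+\alpha}$. Let $\mathcal P$ be the set of distributions satisfying:

P1. $X$ has a continuous distribution, and $|f|\le1-1/V$.

P2. For each $s\in(0,1]$ there is a step function $f_s$, with at most $Vs^{-p}$ intervals of constancy, such that $\|f-f_s\|_\infty\le s$.

P3. $P(|f(X)|\le z)\le Vz^\alpha$ for all $z>0$.

Condition P2 covers functions of bounded $p$-variation, including piecewise Hölder functions of order $1/p$ on a bounded interval. Functions of bounded variation satisfy it for every $p>1$.

Let $\xi=r(F^*)$. We use the following properties of the sample.

S1. $|\xi(I)|\le C(|I|L/n)^{1/2}$ for every arc $I$.

S2. For each integer $b\ge L$, every arc of at least $CbL$ points contains an arc $I$ of $b$ points with $\xi(I)\ge c\sqrt b/n$, and another with $\xi(I)\le-c\sqrt b/n$.

S3. Every run of $b\ge\sqrt n$ consecutive observations contains at least $cb$ disjoint pairs of neighbors with opposite labels.

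S4. For every real interval $U$, $P(U)\le2P_n(U)+CL/n$ and $P_n(U)\le2P(U)+CL/n$.

**Lemma 2** *Under* P1*, conditions* S1–S4 *hold with probability at least $1-C/n$.*

**Proof** Given the design, $\xi_1,\dots,\xi_n$ are independent and centered, with $c\le|\xi_i|\le C$. An arc consists of at most three runs of observations, up to sign. Hoeffding's inequality and a union bound give S1 and S3. By the Berry–Esseen theorem, a block of $b$ observations has each property in S2 with probability at least $1/4$. Using $CL$ disjoint blocks and a union bound gives S2. For S4, apply Bernstein's inequality to the intervals whose endpoints are quantiles of order $j/n$, and bracket the other intervals by these. ■

We record three consequences. First, S1 gives
$$|\xi(I)|\le z|I|+\frac{CL}{nz}\qquad\text{for all }z>0.\tag{6}$$
Second, $F^*$ is bounded and $W''$ is positive and continuous, so
$$|r_i(F_i^*+z)-\xi_i|\le C|z|\quad(|z|\le C),\qquad r_i(F^*_i+z)\le\xi_i-c\min(z,1)\quad(z\ge0).\tag{7}$$
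Third, let $\|\phi\|_{BV}$ be the supremum norm plus the total variation. For a vector, $\|v\|_*\le\|v\|_{BV}\le3\|v\|_*$. Applying S4 to the level sets of a step function $\phi\ge0$ gives
$$P\phi\le2P_n\phi+CL\|\phi\|_{BV}/n,\qquad P_n\phi\le2P\phi+CL\|\phi\|_{BV}/n.\tag{8}$$

### 3.2 The Speed of Overfitting

The next theorem needs only a weaker form of P2.

A. There is $s_0\in[(L/n)^{1/(2+p)},1]$ such that for each $s\in[s_0,1]$ some step function $G_s$ satisfies
$$|\psi(G_s)|\le1-1/V,\qquad\|G_s-F^*\|_n+\|G_s-F^*\|_P\le Cs,\qquad\|G_s\|_{BV}\le Cs^{1-p}.$$

Conditions P1 and P2 imply A with $s_0=(L/n)^{1/(2+p)}$, and with $\|G_s-F^*\|_\infty\le Cs$. To see this, truncate $f_s$ at $\pm(1-1/V)$. The function $f_s-f_{2s}$ has at most $2Vs^{-p}$ jumps, each of size at most $6s$. Summing over dyadic scales gives $\|f_s\|_{BV}\le Cs^{1-p}$. Now take $G_s=\psi^{-1}(f_s)$.

Define
$$\Lambda_m=\sum_{k<m}\lambda_k,\qquad\tau(a)=\min\{k:a_k\le a\},\qquad m(t)=\tau\big(L/(nt)\big).$$
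The time $m(t)$ is nondecreasing in $t$.

**Theorem 3** *Assume* P1, A *and* S1–S4*.*

*a) If $s_0\le t\le1/L$, then*
$$\Lambda_{m(t)}\le Cnt^3/L,\qquad m(t)\le Cn^2t^4/L^2,\qquad R(F_{m(t)})\le Ct^2.$$

*b) If $L^8s_0\le t\le L^{-15}$, then*
$$m(t)\ge cn^2t^4/L^8,\qquad w(F_{m(t)})\le w(G_{s_0})-ct^2/L^3,$$
*and $R(F_m)\ge ct^2/L^{14}$ whenever $m(t)\le m\le m(2t)$.*

The proof is in Appendix B. Up to logarithms, then, the regression error grows like $\sqrt m/n$ once overfitting has begun.

### 3.3 Overfitting Is Evenly Spread

At time $m(t)$ the root mean square error is about $t$. Such an error could come from large deviations on a small set, which would harm the classifier. The following theorem, proved in Appendix C, limits these deviations.

**Theorem 4** *Assume* P1, P2 *and* S1–S4*. If $(L/n)^{1/(2+p)}\le t\le L^{-10}$, then*
$$P\big(|F_{m(t)}-F^*|-2tL^9\big)_+\le\frac{C}{nt^{1+p}}.$$

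As the algorithm runs, the typical error grows with $t$, while this bound on the large errors decreases.

## 4. Two Test Beds

Take $B=\lceil n/L\rceil$ further observations, as in BRZ. Among $0\le m\le n^2$, let $\hat m$ minimize the number of test bed errors of $\operatorname{sgn}F_m$. Let $\tilde m$ minimize the test bed mean of $(Y-\psi(F_m(X)))^2$. Neither rule uses $p$, $\alpha$ or $V$.

The next lemma is a standard hold-out bound (Györfi et al., 2002, Chapter 7; Massart, 2007, Chapter 8).

**Lemma 5** *Assume* P3 *and fix $z\in(0,1]$. Given the training sample, with probability at least $1-C/n$,*
$$\Delta(F_{\hat m})\le3\min_{m\le n^2}\Delta(F_m)+C\Big(z^{1+\alpha}+\frac{L^2}{nz}\Big),\qquad R(F_{\tilde m})\le3\min_{m\le n^2}R(F_m)+\frac{CL^2}n.$$

**Proof** The difference between the 0–1 losses of $F_m$ and $f$ has mean $\Delta(F_m)$. Its second moment is
$$P(\operatorname{sgn}F_m\ne\operatorname{sgn}f)\le Vz^\alpha+\Delta(F_m)/z.$$
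By Bernstein's inequality and a union bound, its test bed average is within $\frac12\Delta(F_m)+C\{z^{1+\alpha}+L/(Bz)\}$ of its mean, for all $m\le n^2$. This gives the first claim. The corresponding difference of squared errors is bounded, with mean $R(F_m)$ and second moment at most $16R(F_m)$. The same argument gives the second claim. ■

## 5. Achieving Rates without a Sieve

### 5.1 Results

**Theorem 6** *For each of the three losses and each $\nu\in(0,1]$,*
$$\sup_{P\in\mathcal P}E\Delta(F_{\hat m})\le C(\log n)^{10(1+\alpha)}\,n^{-\frac{1+\alpha}{2+p+\alpha}}.$$
*Every rule $\hat F$ based on the $n+B$ observations satisfies*
$$\sup_{P\in\mathcal P}E\Delta(\hat F)\ge c\,n^{-\frac{1+\alpha}{2+p+\alpha}}.$$

**Theorem 7** *Let $\alpha>0$, $\gamma=2+p+3\alpha/2$ and $0<\eta<2(p-1)/(3\gamma)$. There is a sequence of distributions in $\mathcal P$ under which the following holds with probability tending to one, for each of the three losses and each fixed $\nu\in(0,1]$. The bound*
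$$\Delta(F_m)\ge\tfrac12\,n^{-\frac{1+\alpha}{\gamma}-\eta}$$
*holds for $m=\tilde m$, and also for every $m\ge0$ with $R(F_m)\le n^{\eta/2}\inf_kR(F_k)$.*

For small $\eta$ the two rates differ by a power of $n$. The last clause shows that even exact knowledge of $R$ along the whole path would not repair the squared error rule.

**Proof of Theorem 6** Where $fF\le0$ we have $|f|\le|F^*|\le|F-F^*|$. Separating the cases $|f|\le2z$ and $|f|>2z$ gives
$$\Delta(F)\le2z\,P(|f|\le2z)+2P(|F-F^*|-z)_+.\tag{9}$$
Take $t=(L/n)^{1/(2+p+\alpha)}$ and $z=2tL^9$. Under S1–S4, Theorem 4 and P3 give
$$\Delta(F_{m(t)})\le C(tL^9)^{1+\alpha}+\frac C{nt^{1+p}}\le C(tL^9)^{1+\alpha}.$$
Theorem 3 gives $m(t)\le n^2$. The upper bound now follows from Lemma 2 and from Lemma 5 with $z=t$.

The lower bound is Assouad's argument. Let $X$ be uniform on $[0,1]$. For small $\theta>0$, put $\mu=\theta^\alpha$ and $N=\lfloor\theta^{-p}\rfloor$, and divide $[0,\mu]$ into $N$ equal *pieces*. Let $f=1/2$ on $(\mu,1]$. On $[0,\mu]$ let $f=\pm\theta$, with at most one sign change inside each piece.

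Every such distribution is in $\mathcal P$. Conditions P1 and P3 are immediate. In P2, two intervals suffice for $s\ge2\theta$, and $2N+1\le Vs^{-p}$ intervals suffice for $s<2\theta$.

Now set $\theta=n^{-1/(2+p+\alpha)}$, and give the pieces independent, equiprobable, constant signs. Reversing one sign changes the law of the data by Kullback–Leibler divergence at most $Cn\theta^2\mu/N\le C$. Hence any rule gets the sign wrong at each $x\in[0,\mu]$ with probability at least $c$. Its average regret is at least $c\mu\theta=c\theta^{1+\alpha}$. ■

**Proof of Theorem 7** Use the same construction with $\theta=n^{-1/\gamma}$, and put $\kappa=n^{-\eta}$. Let $f=-\theta$ on the first fraction $\kappa$ of each piece, and $f=\theta$ on the rest of it. Let $\psi(G)$ equal $\theta$ on $[0,\mu]$ and $1/2$ on $(\mu,1]$. Put $s_0=(\kappa\mu)^{1/2}\theta$. Then
$$ns_0^3=\kappa^{3/2}\theta^{1-p},\tag{10}$$
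which is a positive power of $n$ by the choice of $\eta$. Hence $s_0\ge(L/n)^{1/(2+p')}$ for some fixed $p'>1$.

We have $\|G-F^*\|_P\le Cs_0$. Since $n\kappa\mu\to\infty$, also $\|G-F^*\|_n\le Cs_0$ with probability tending to one. So A holds with $p'$ in place of $p$, and with $G_s=G$ for all $s\ge s_0$. Theorem 3a gives $\min_{k\le n^2}R(F_k)\le Cs_0^2$. By Lemma 5, it is enough to treat the $m$ satisfying
$$R(F_m)\le Cn^{\eta/2}s_0^2.\tag{11}$$

We claim that (11) forces $m<m(t)$, where $t=L^8n^{\eta/4}s_0$. Theorem 3b, applied at $t,2t,4t,\dots$, excludes $m(t)\le m\le m(L^{-15})$.

For larger $m$, monotonicity of the training loss gives $w(G)-w(F_m)\ge cL^{-33}$. Put $\bar v=\min(|F_m-G|,1)$ and $\varepsilon=L^{-34}$. Since $W$ is nonnegative and locally Lipschitz, $w(G)-w(F_m)\le CP_n\bar v$. So $\bar v\ge\varepsilon$ at $\varepsilon n$ or more observations.

A uniform spacing is shorter than $2\varepsilon^2/n$ with probability at most $2\varepsilon^2$. Thus, with probability at least $1-4\varepsilon$, at most $\varepsilon n/2$ nearest neighbor cells are shorter than $\varepsilon^2/n$. The function $\bar v$ is constant on all cells but one. Hence $\|\bar v\|_P^2\ge\varepsilon^5/3$ and $R(F_m)\ge c\varepsilon^5$. This contradicts (11) and proves the claim.

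By Theorem 3a and (10), the total variation of $\psi(F_m)$ is now at most
$$2\Lambda_{m(t)}\le CL^{23}n^{3\eta/4}\kappa^{3/2}\theta^{1-p}=o(N\theta).$$
So $\psi(F_m)$ oscillates by $\theta/2$ or more on only $o(N)$ pieces. A piece on which $\psi(F_m)\le\theta/2$ throughout contributes at least $c\theta^2\mu/N$ to $R(F_m)$. By (11) there are at most $Cn^{\eta/2}\kappa N=o(N)$ such pieces. On all the other pieces $F_m$ is everywhere positive. Therefore $\Delta(F_m)\ge(1-o(1))\kappa\mu\theta$. ■

### 5.2 Discussion

1) Let $\alpha>0$. For every $P\in\mathcal P$, Theorem 3 shows that the iterate used in the proof of Theorem 6 has index $n^{2-4/(2+p+\alpha)}$ and regression error $n^{-2/(2+p+\alpha)}$, up to logarithms. An earlier iterate has regression error $O((L/n)^{2/(2+p)})$. When $p+\alpha>2$, the number of steps exceeds $n$ by a power of $n$.

2) If $|f|$ is bounded away from zero, take $t=L^{-10}$ in Theorem 4. Then (9) gives regret $O(L^{10(1+p)}/n)$. By Theorem 3 this occurs within a power of $\log n$ of step $n^2$, which is the order of the BRZ bound for perfect separation.

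3) For $f$ of bounded variation, let $p\downarrow1$. The rule $\hat m$ has regret $O(n^{-(1+\alpha)/(3+\alpha)+\varepsilon})$ for every $\varepsilon>0$. This improves the exponent of Blanchard, Lugosi and Vayatis (2003) for every $\alpha>0$. It goes from $4/9$ to $1/2$ at $\alpha=1$, and from $2/3$ to $1$ as $\alpha\to\infty$.

4) The exponent in Theorem 6 is the one that Audibert and Tsybakov (2007) obtain for classes with supremum norm entropy of order $s^{-p}$. Their rule minimizes empirical misclassification over a net. What is new here is that ordinary boosting reaches this exponent.

5) Suppose the iterates are truncated at a fixed level above $\|F^*\|_\infty$. Their excess $W$ risk is then within constant factors of $R$. So Theorem 7 also applies to the iterate that minimizes this risk.

## 6. Conclusions

For stumps on the line, the boosting path contains classifiers that are minimax up to logarithms, and a misclassification test bed finds one. A squared error test bed can stop too soon by enough to lose a power of $n$. Further steps add noise of small amplitude, which changes the sign only where $|f|$ is small. They also recover short intervals on which the sign was wrong.

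The proofs use the ordering of the line and do not cover several covariates. We have not optimized the logarithmic factors. We have also not shown that the exponent in Theorem 7 is exact, or that the theorem extends to $p=1$.

## Appendix A. Proof of Theorem 1

Write $h_k=h^{j_*}$ and $\lambda=\lambda_k$. Let $u,\rho$ correspond to $F_k$, and $u',\rho'$ to $F_{k+1}$. By (5), $\langle\rho',u\rangle\le\pi(u)$ and $\langle\rho',u'\rangle=\pi(u')$. Convexity of $w$ at $F_{k+1}+u'$ then gives
$$\Phi(F_k)\ge\Phi(F_{k+1})+\lambda D\rho'(j_*).$$
It remains to show that $D\rho'(j_*)\ge\underline\omega-C\lambda(|J|+\omega)$.

*Step 1: $D\rho(j_*)\ge\underline\omega$.* If $u=0$, this is the hypothesis on $a_k$. Otherwise let $q=r(F_k)-\rho$, whose entries have the same signs as those of $u$. By (1), $Dq$ is not constant, so it has a maximizer $j$ with $Dq(j-1)<Dq(j)$. Then $q_j<0\le q_{j+1}$. Hence $u_j<u_{j+1}$, and $D\rho(j)=\omega_j$ by (5). Thus $\max Dq\le a_k-\underline\omega$, and
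$$D\rho(j_*)=a_k-Dq(j_*)\ge\underline\omega.$$

*Step 2: the effect of the step is local.* Now let $q=\rho-\rho'$. Its entries have the same signs as those of $d=\lambda h_k+u'-u$. We must show that $Dq(j_*)\le C\lambda(|J|+\omega)$.

If $Dq(j_*)\le0$, take $J$ empty. Otherwise let $j_-<j_*<j_+$ be the nearest cuts at which $Dq\le0$, and let $J=\{j_-+1,\dots,j_+\}$. Since $Dq(j+n)=-Dq(j)$, these cuts exist, and no two interior cuts of $J$ differ by $n$. So every member of $\mathcal H$ changes sign at most once in $J$.

At an interior cut, $-\omega_j\le D\rho'(j)<D\rho(j)\le\omega_j$. Hence the cut is not free. By (5), $u$ is nondecreasing on $J$ and $u'$ is nonincreasing. It follows that $d$ is nonincreasing on $J$, apart from a rise of at most $2\lambda$ at $j_*$.

By (1), $d$ is negative at the first point of $J$ and positive at the last. Therefore $|d|\le2\lambda$ on $J$, and $u$ varies by at most $2\lambda$ on $J$. Also by (1),
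$$Dq(j_*)\le\frac2n\sum_{i\in J}|q_i|.\tag{12}$$
For the logistic and squared losses, $W''\le1$. So $|q_i|\le2\lambda$ on $J$, and the proof is complete.

*Step 3: the exponential loss.* For a vector $v$, let $A^\pm(v)$ be $n^{-1}\sum e^{-Y_iv_i}$, summed over the $i\in J$ with $Y_i=\pm1$. The right side of (12) is at most $C\lambda(A^++A^-)$, evaluated at $F_k+u$.

Consider the effect of an earlier step $l$ on the product $A^+A^-$. There is none if $h_l$ is constant on $J$. Otherwise $J$ splits into arcs $J_\pm$ on which $h_l=\pm1$. They meet at an extremum of $Dr(F_l)$, so (1) gives $r(F_l)(J_+)\ge0\ge r(F_l)(J_-)$.

Let $x_\pm$ and $y_\pm$ be the contributions of $J_\pm$ to $A^+(F_l)$ and $A^-(F_l)$. We have shown that $x_+\ge y_+$ and $x_-\le y_-$, so $x_+y_-\ge x_-y_+$. After the step, the product is
$$x_+y_++x_-y_-+x_+y_-e^{-2\lambda_l}+x_-y_+e^{2\lambda_l}\le\cosh(2\lambda_l)\,A^+(F_l)A^-(F_l).$$
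Hence $A^+(F_k)A^-(F_k)\le|J|^2\exp(2\sum_{l<k}\lambda_l^2)\le C|J|^2$.

Adding $u$ multiplies the product by at most $e^{2\lambda}$. At $F_k+u$ we also have $|A^+-A^-|=|\rho(J)|\le\omega$. So $A^++A^-\le\omega+C|J|$, as required. ■

## Appendix B. Proof of Theorem 3

Assume P1, A and S1–S4. We often use the fact that, for $s\ge s_0$,
$$L/(ns)\le s^{1+p},\qquad\text{or equivalently}\qquad s^{1-p}\le ns^3/L.\tag{13}$$
All three losses satisfy $W(x)\ge\max(0,-x)$. So if $Y_i\ne Y_{i+1}$, every vector $v$ satisfies
$$|v_i|\le W(Y_iv_i)+W(Y_{i+1}v_{i+1})+|v_{i+1}-v_i|.\tag{14}$$
We write $\bar v=\min(|v|,1)$. By A, $|\psi(G_s+v)-\psi(G_s)|\asymp\bar v$, where $\asymp$ means equality up to constant factors.

**Lemma 8** *Let $a\ge L^2/n$. For $k<\tau(a)$ we have $\lambda_k\asymp a_k$ and $w(F_k)-w(F_{k+1})\asymp a_k\lambda_k$. Consequently*
$$\sum_{k<\tau(a)}\lambda_k^2\le C,\qquad\Lambda_{\tau(a)}\le C/a,\qquad\tau(a)\le C\Lambda_{\tau(a)}/a.$$

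**Proof** Suppose inductively that $\Lambda_k\le n$. By S3 no stump separates the sample, so the line search has a minimizer. Between $F_k$ and that minimizer, $w\le1$. The second derivative along the line is then at most $1$; for the exponential loss it equals $w$.

Let $v$ be any point of this segment. Sum (14) over the $cn$ pairs given by S3, omitting the pair split by $h_k$ if there is one. The result is at most $nw(v)+2\Lambda_k\le3n$. So $|v_i|\le C$ at $cn$ observations, and the second derivative is at least $c$.

These two curvature bounds give the claims for step $k$. The total decrease of $w$ is at most $1$, so $\Lambda_{k+1}\le C/a\le n$. This continues the induction. The remaining claims follow by summation. ■

**Lemma 9** *If $s_0\le s\le t\le1$, then for every vector $v$,*
$$w(G_s+v)-w(G_s)\ge c\|\bar v\|_n^2-Ct\|\bar v\|_n-\frac{CL}{nt}\|v\|_*.\tag{15}$$
*Moreover, there is a constant $C_1\ge1$ with the following property. If $s\in[s_0,1]$, $a\ge L^2/n$, $k\le m\le\tau(a)$ and $t\ge\max\{s,C_1L/(na)\}$, then*
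$$\sum_{k\le l<m}\lambda_l^2+a(\Lambda_m-\Lambda_k)\le C\Big\{\big(w(F_k)-w(G_s)\big)_++\frac L{nt}\|F_k-G_s\|_*+t^2\Big\}.\tag{16}$$

**Proof** Write $G=G_s$ and $z_1=1+\|G-F^*\|_\infty\le C$. Let $v'$ be $v$ truncated at $\pm z_1$. For $z\ge z_1$, (6) and (7) give $n^{-1}\sum_{i\in I}r_i(G_i+z)\le CL/n$ on every arc. Therefore
$$w(G+v)-w(G+v')=-\int_{z_1}^\infty\sum_{I\in\mathcal C(v,z)}\frac1n\sum_{i\in I}r_i(G_i+z)\,dz\ge-\frac{CL}n\|v\|_*.$$
By strong convexity on bounded sets,
$$w(G+v')-w(G)\ge c\|v'\|_n^2-\langle r(G),v'\rangle.$$
By (7), $\|r(G)-\xi\|_n\le Ct$. By (2) and (6), $\langle\xi,v'\rangle\le tP_n|v'|+CL\|v\|_*/(nt)$. Since $|v'|\asymp\bar v$, this proves (15).

By Lemma 8, the left side of (16) is at most $C\{w(F_k)-w(F_m)\}$. This settles the case $t>1$. For $t\le1$, (15) gives
$$w(F_m)\ge w(G)-Ct^2-\frac{CL}{nt}\big(\|F_k-G\|_*+\Lambda_m-\Lambda_k\big).$$
If $C_1$ is large enough, the term in $\Lambda_m-\Lambda_k$ can be absorbed into the left side of (16). ■

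**Lemma 10** *Put $k(s)=\tau(s^{1+p})$. For $s_0\le s\le1$,*
$$\Lambda_{k(s)}\le Cs^{1-p},\qquad w(F_{k(s)})\le w(G_s)+Cs^2.$$

**Proof** Define
$$M=1+\sup_{s_0\le s\le1}s^{p-1}(\Lambda_{k(s)}+\|G_s\|_*),\qquad x(s)=\big(w(F_{k(s)})-w(G_s)\big)_+.$$
Since $s_0^{1+p}\ge L^2/n$, Lemma 8 applies and $M$ is finite. By (3), $x(s)\le Ms^2$. It is enough to prove that $M\le C$.

Fix an integer $K\ge\max(2,C_1)$ and put $\varepsilon=K^{-1}+K^{1-p}$. The constants below do not depend on $K$. We first show that
$$x(s)\le C(\varepsilon M+K^4)s^2.\tag{17}$$
This is trivial for $s>K^{-2}$. Otherwise put $a=s^{1+p}$, $k_1=k(Ks)$ and $k_2=k(s)$. Apply (16) with $G_{Ks}$ and $t=Ks$. By (13), it gives
$$\sum_{k_1\le l<k_2}\lambda_l^2\le CMK^2s^2.$$

Divide the sample into $K^3$ runs of nearly equal size. In (4), take $\omega=2a$ and make the cuts at the ends of the runs free. The minimum is attained, by S3 and (14). Each arc in Theorem 1 lies within one run or its antipode, so $|J|+\omega\le CK^{-3}$. Summing over the steps, and using the candidate $u=G_s-F_{k_1}$ in $\Phi(F_{k_1})$, we get
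$$\Phi(F_{k_2})\le w(G_s)+2a\big(\Lambda_{k_1}+\|G_s\|_*\big)+CMs^2/K\le w(G_s)+C(\varepsilon M+1)s^2.$$

Next we pass from $\Phi$ to $w$. Let $u=u(F_{k_2})$ and $T=\pi(u)/\omega$. Since $\Phi(F_{k_2})\le1$, we have $w(F_{k_2}+u)\le1$ and $T\le n$.

By S3, each run contains $cn/K^3$ disjoint pairs with opposite labels. Apply (14) on all these pairs, both to $F_{k_2}$ and to $F_{k_2}+u$. It shows that the sum of $|u_i|$ over their first members is at most $Cn$. Hence the minima of $|u|$ over the runs add up to at most $CK^3$.

The values of $|u|$ at the two ends of a run add up to at most twice this minimum plus the variation of $u$ on the run. So $\|u\|_*\le2T+CK^3$. By (3),
$$w(F_{k_2})\le w(F_{k_2}+u)+a\|u\|_*\le\Phi(F_{k_2})+CK^3a.$$
Since $a\le s^2$, this proves (17).

For $s\le1/2$, apply (16) between $k(2s)$ and $k(s)$, with $G_{2s}$, $a=s^{1+p}$ and $t=Ks$. Here $L/(nt)\le a/K$. Together with (17), this gives
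$$\Lambda_{k(s)}-\Lambda_{k(2s)}\le C(\varepsilon M+K^4)s^{1-p}.$$
For $s>1/2$, Lemma 8 gives $\Lambda_{k(s)}\le C$. Since $p>1$, summing over dyadic scales yields $M\le C(\varepsilon M+K^4)$. Now choose $K$ so that $C\varepsilon\le1/2$. ■

**Lemma 11** *Let $a\ge L/n$ and $G=G_s$. There is $H\asymp na^2L$, with $nH$ an integer, for which the following holds. Suppose $|r(G+v)(I)|\le a$ for all arcs $I$. Let $J$ be an arc with $|J|=H$ and $n^{-1}\sum_{i\in J}|G_i-F_i^*|\le ca$. Then $v\ge c/(na)$ somewhere in $J$, and $v\le-c/(na)$ somewhere in $J$.*

**Proof** Use S2 with $b=\lceil C(na)^2\rceil$. It gives an arc $I\subset J$ with $|I|\le Cna^2$ and $\xi(I)\ge3a$. By (7), $r(G)(I)\ge2a$. If $v\le z$ on $I$, where $0<z\le1$, then
$$a\ge r(G+v)(I)\ge2a-Cz|I|.$$
This forces $z\ge c/(na)$. The other sign is symmetric. ■

**Proof of part a.** Let $a=L/(nt)$. By (13), $k(t)\le m(t)$. Apply (16) with $G_t$, and with $C_1t$ in place of $t$. By Lemma 10 and (13),
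$$\sum_{k(t)\le l<m(t)}\lambda_l^2+a\big(\Lambda_{m(t)}-\Lambda_{k(t)}\big)\le Ct^2.\tag{18}$$
The bound on $\Lambda_{m(t)}$ follows, and Lemma 8 then bounds $m(t)$.

For $v=F_{m(t)}-G_t$ we now have $\|v\|_{BV}\le Cnt^3/L$. So (3) and (15) give $\|\bar v\|_n\le Ct$. By (8), $\|\bar v\|_P\le Ct$, and hence $R(F_{m(t)})\le Ct^2$.

**Proof of part b.** Let $a=L/(nt)$ and $G=G_{s_0}$. Apply Lemma 11 to $v=F_{m(t)}-G$. Here $H\asymp aL^2/t=o(1)$, so the sample contains $ct/(aL^2)$ disjoint runs of length $H$. At most $Cs_0/a\le Ct/(aL^8)$ of them violate the condition on $G-F^*$. On each of the others, $v$ varies by at least $ct/L$. Thus $\|v\|_*\ge cnt^3/L^4$.

By Lemma 10 and (13), $\Lambda_{k(s_0)}+\|G\|_{BV}\le Cns_0^3/L$, which is of smaller order. Hence
$$\Lambda_{m(t)}-\Lambda_{k(t)}\ge\Lambda_{m(t)}-\Lambda_{k(s_0)}\ge cnt^3/L^4.$$
The Cauchy–Schwarz inequality and (18) give the lower bound on $m(t)$. Lemmas 8 and 10 give
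$$w(F_{m(t)})\le w(G)+Cs_0^2-ct^2/L^3\le w(G)-ct^2/L^3.$$

Finally, let $m(t)\le m\le m(2t)$ and $v=F_m-G$. Part a gives $\|v\|_{BV}\le Cnt^3/L$. Using (15) with $tL^4$ in place of $t$,
$$ct^2/L^3\le w(G)-w(F_m)\le CtL^4\|\bar v\|_n+Ct^2/L^4.$$
So $\|\bar v\|_n\ge ct/L^7$. By (8) and $t\le L^{-15}$,
$$\|\bar v\|_P^2\ge ct^2/L^{14}-Ct^3\ge ct^2/L^{14}.$$
Since $\|\psi(G)-f\|_P\le Cs_0\le Ct/L^8$, the bound on $R(F_m)$ follows. ■

## Appendix C. Proof of Theorem 4

Let $G=G_t$, so that $\|G-F^*\|_\infty\le Ct$. Put
$$a=\frac L{nt},\qquad\omega=\frac a{L^4},\qquad\ell=\lceil L\rceil,\qquad\delta=\frac\omega\ell,\qquad\Gamma=\frac1{tL}.$$
For $\beta\in[\omega,2\omega]$, let $\Phi_\beta$, $u_\beta$ and $\rho_\beta$ refer to (4) with all weights equal to $\beta$. Define
$$\mathcal E_\beta(F)=\Phi_\beta(F)-\Phi_\beta(G)+\beta\|F-G\|_*.$$
The Lipschitz property of $\Phi_\beta$ gives $0\le\mathcal E_\beta(F)\le2\beta\|F-G\|_*$.

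By Theorem 1, $\mathcal E_\beta$ grows slowly along the path if the arcs $J$ are short. We show that a small $\mathcal E_\beta$ forces short arcs at level $\beta-\delta$, and then iterate over the levels.

*Step 1: the reference solution.* Write $g=u_\beta(G)$ and $\rho_*=\rho_\beta(G)$. By (6), every arc satisfies
$$\xi(I)\le\omega/4+CtL^4|I|.\tag{19}$$
Suppose $g\ne0$, and let $I$ be a maximal arc on which $g$ equals its maximum. By (1) and (5), $\rho_*(I)=\beta$. If the maximum exceeded a large enough multiple of $tL^4$, then (7) and (19) would give $\rho_*(I)\le\omega/4$. Hence $\|g\|_\infty\le CtL^4$. Using (7) and (19) again,
$$\rho_*(I)\le\omega/4+CtL^4|I|\qquad\text{for every arc }I.\tag{20}$$

For any $F$, put $u=u_\beta(F)$, $\rho=\rho_\beta(F)$ and $v=F-G$. Since $\langle\rho_*,g\rangle=\beta\|g\|_*$,
$$\mathcal E_\beta(F)=P_nb+\big\{\beta\|u\|_*-\langle\rho_*,u\rangle\big\}+\big\{\beta\|v\|_*-\langle\rho_*,v\rangle\big\}.\tag{21}$$
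Here $b_i=W(x)-W(y)-W'(y)(x-y)$, with $x=Y_i(F+u)_i$ and $y=Y_i(G+g)_i$. All three terms are nonnegative. They are Bregman distances, of the kind used in regularization theory by Burger and Osher (2004).

Since $|y|\le C$, we have $|W'(x)-W'(y)|\le C(\sqrt{b_i}+b_i)$. For $|x-y|\le1$ this follows from $W''\asymp1$. For $|x-y|>1$, use $b_i\ge c|x-y|$, together with $W''\le1$ or, for the exponential loss, $|W'(x)|=W(x)\le b_i+C|x-y|$. So for every arc $J$,
$$\frac1n\sum_{i\in J}|\rho_i-\rho_{*i}|\le C\Big(\sqrt{|J|\,\mathcal E_\beta(F)}+\mathcal E_\beta(F)\Big).\tag{22}$$

*Step 2: monotone arcs are short.* Let $\beta'=\beta-\delta\ge\omega$, $u'=u_{\beta'}(F)$ and $\rho'=\rho_{\beta'}(F)$. We claim that if $u'$ is nondecreasing on an arc $J$, then
$$|J|\le C\big(\Gamma\omega+\Gamma^2\mathcal E_\beta(F)\big).\tag{23}$$

Let $q=\rho'-\rho$, whose entries have the same signs as those of $u-u'$. Consider an interior cut of $J$. If $u-u'$ rises there, then $u$ rises, and (5) gives $Dq\le-\delta$. If $u-u'$ falls, then $u$ falls or $u'$ rises, and in either case (5) gives $Dq\ge-\delta$.

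Now take a maximal subarc $I$ of $J$ on which $q>0$. If it contained neither endpoint of $J$, it would begin with a rise of $u-u'$ and end with a fall. Then (1) would give $q(I)\le0$, which is impossible. The same reasoning applies where $q<0$. So there are at most two such subarcs in all, and
$$\frac1n\sum_{i\in J}|\rho_i'-\rho_i|\le2(\beta+\beta')\le8\omega.\tag{24}$$

Apply Lemma 11 to $g$, with $2\omega$ in place of $a$. Then $H\asymp\omega/(tL^2)$, so $H/\delta\le C\Gamma$. Since $tH=o(\omega)$, every arc of length $H$ meets the condition on $G-F^*$. So $g$ takes both signs on every such arc.

It follows that $J$ contains at least $|J|/(3H)-1$ members of $\mathcal C(g,0)$. On each of them, (1) and (5) give $\rho_*(I)=\beta$ and $\rho'(I)\le\beta'$. Combining this with (22) and (24),
$$\delta\Big(\frac{|J|}{3H}-1\Big)\le8\omega+C\Big(\sqrt{|J|\,\mathcal E_\beta(F)}+\mathcal E_\beta(F)\Big).$$
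Since $\Gamma\ge1$, solving for $|J|$ gives (23).

*Step 3: iteration.* For $0\le j\le\ell$, let
$$\beta_j=2\omega-j\delta,\qquad e_j=\max_{k(t)\le k\le m(t)}\mathcal E_{\beta_j}(F_k).$$
Lemma 8 and (13) give $e_0\le C$. Lemma 10 gives $\mathcal E_\beta(F_{k(t)})\le C\omega t^{1-p}$ at every level $\beta$.

For $k<m(t)$ we have $a_k>a\ge2\omega$, so Theorem 1 applies at every level. A step increases $\|F_k-G\|_*$ by at most $\lambda_k$. Hence, by (23), for $k(t)\le k<m(t)$,
$$\mathcal E_{\beta_{j+1}}(F_{k+1})\le\mathcal E_{\beta_{j+1}}(F_k)+C\lambda_k^2(\Gamma\omega+\Gamma^2e_j).$$
Summing with (18), and using $t^2\Gamma^2=L^{-2}$,
$$e_{j+1}\le C\omega t^{1-p}+CL^{-2}e_j\le C\omega t^{1-p}+e_j/3.$$
Since $3^{-\ell}\le1/n\le\omega$, we obtain
$$\mathcal E_\omega(F_{m(t)})\le e_\ell\le C\omega t^{1-p}.\tag{25}$$

*Step 4: large errors.* Take $\beta=\omega$. Let $v$ be the vector $F_{m(t)}-G$, and put $z_0=tL^9$. If $z\ge z_0$ and $I\in\mathcal C(v,z)$, then (3), (6) and (7) give
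$$-a\le r(F_{m(t)})(I)\le Ca+t|I|-cz_0|I|.$$
So $|I|\le Ca/z_0$. By (20), $\rho_*(I)\le\omega/4+C\omega/L\le\omega/2$.

By (2), the last term of (21) equals
$$\int_0^\infty\sum_{I\in\mathcal C(v,z)}\{\omega-\rho_*(I)\}\,dz.$$
Every summand is nonnegative, and those with $z\ge z_0$ are at least $\omega/2$. Thus (25) gives
$$\int_{z_0}^\infty\#\mathcal C(v,z)\,dz\le Ct^{1-p}.$$

Let $\phi$ be the nearest neighbor extension of $(|v|-z_0)_+$. Apply (2) to the vector $\operatorname{sgn}(v)(|v|-z_0)_+$. This gives $\|\phi\|_{BV}\le Ct^{1-p}$ and $P_n\phi\le Cat^{1-p}/z_0$.

Let $\tilde G$ be the nearest neighbor extension of the sample values of $G$. The function $|G-\tilde G|$ vanishes on the sample and has $BV$ norm at most $Ct^{1-p}$. Since $\|G-F^*\|_\infty\le z_0$, (8) yields
$$P\big(|F_{m(t)}-F^*|-2z_0\big)_+\le P\phi+P|G-\tilde G|\le Ct^{1-p}\Big(\frac a{z_0}+\frac Ln\Big)\le\frac C{nt^{1+p}}.\qquad■$$
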